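# Resonance in Classifier-Free Guidance: Sharp Limits on the Path-Integral Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Ma showed that deterministic classifier-free guidance (CFG) multiplies the target density by the exponential of a path integral weighted by $\omega(t)-1$. We determine how large this correction can be. Suppose the Rényi divergences between target and reference are at most $\alpha\rho$ at every order $\alpha>1$. Then the worst-case KL divergence of the output from the target, over data and noise schedules, lies between $\rho V^2$ and $\rho V(V+1)$, where $V$ is the total variation of $\omega$. The size of $\omega-1$ gives no control. With exact scores, a smooth schedule in $[1,1+\varepsilon]$, and densities that agree within a factor $e^{\varepsilon}$, the output can be at statistical distance $1-\varepsilon$ from the target. For $n$-step schedules, the worst-case effect of guidance is amplified by $\Theta(\sqrt n)$ on standard grids and by $\Theta(n)$ on arbitrary grids. The stochastic sampler has no such amplification.

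## 1 Introduction

Diffusion models reverse a noising process, either with a stochastic differential equation (SDE) or with the probability flow ODE [2]. Classifier-free guidance [3] adds the term $(\omega(t)-1)\nabla L_t$ to the score of a target $p$, where $L_t=\log(p_t/q_t)$ and $q$ is a reference distribution.

Jiang and Ma [1] computed the density produced by the guided ODE. With the noise variance as time, their Theorem 4.3 reads

$$
\hat r_{t_0}(x)=p_{t_0}(x)\exp\Big(-\frac12\int_{t_0}^T(\omega(t)-1)\,\big(\Delta L_t+\nabla L_t\cdot\nabla\log p_t\big)(X_t)\,dt\Big),\tag{1}
$$

where $X_t$ is the guided trajectory ending at $x$. Their schedule, DG-CFG, rebalances the explicit weight in (1) at a fixed integral of $\omega-1$, and they leave the geometric factor to future work. For the SDE, Girsanov's theorem justifies reasoning with the weight: a small weight or a small score discrepancy keeps the output near the target.

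For the ODE, this leaves a quantitative question: *what is the best bound on the correction that holds for every geometry?* The answer is governed by $\int|\omega'|$, whose finiteness appears in [1] only as a regularity hypothesis. Our contributions are:

1. **Theory: the worst-case correction.** We determine the worst-case value of $\sqrt{\mathrm{KL}/\rho}$ to within an additive $1/2$ (Theorem 4.1). The lower bound persists when the score discrepancy on the guided window tends to zero.
2. **Example: failure of weak guidance.** Arbitrarily weak guidance between nearly identical distributions can produce a nearly singular output (Theorem 4.2).
3. **Grids: the available improvement.** On standard grids the dependence on the number of steps improves from $n$ to $\sqrt n$, and no grid does better (Theorem 4.3).

## 2 Preliminaries

### 2.1 Diffusion Models

For a law $p$ on $\mathbb R^D$, let $p_t=p*\mathcal N(0,tI)$, and fix $0<t_0<T$. The variance-preserving and variance-exploding processes reduce to this form by rescaling space and time, which changes no divergence.

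Call $(p,q)$ *regular* if both laws have finite second moments and the Hessians of $\log p_t$ and $\log q_t$ are bounded on $[t_0,T]\times\mathbb R^D$. Compactly supported laws and Gaussians qualify. For every $t>0$, the function $L_t$ grows at most quadratically, and $-\nabla^2\log p_t\preceq I/t$.

### 2.2 Classifier-Free Guidance

A *schedule* is a right-continuous function $\omega:[t_0,T]\to[1,\infty)$ that equals $1$ near both endpoints and has finite total variation $V(\omega)$. Write $a=\omega-1$. The sampler solves

$$
\dot X_t=-\tfrac12\big(\nabla\log p_t+a(t)\nabla L_t\big)(X_t),\qquad X_T\sim p_T,
$$

and $\hat r_t$ denotes the density of $X_t$. Guidance that is active at an endpoint is covered by enlarging the horizon and counting the switch as a jump, since the unguided flow preserves divergences from $p_t$.

Put $R_t=\log(\hat r_t/p_t)(X_t)$ and $\mathcal L_t=\Delta+\nabla\log p_t\cdot\nabla$. The differential form of (1) and the identity for $dL/dt$ in [1, Appendix A.2] are

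$$
\dot R_t=\tfrac a2\,\mathcal L_tL_t,\qquad \tfrac{d}{dt}L_t(X_t)=\tfrac12\mathcal L_tL_t-\tfrac\omega2|\nabla L_t|^2 .
$$

On any interval where $a$ is constant, they give

$$
\tfrac{d}{dt}\big(R_t-aL_t(X_t)\big)=\tfrac12a(1+a)\,|\nabla L_t(X_t)|^2\ge0.\tag{2}
$$

A *step schedule* has a grid $t_0<s_0<\dots<s_n<T$, with $a=a_k$ on $[s_{k-1},s_k)$ and $a=0$ elsewhere. Set $a_0=a_{n+1}=0$. The jumps are $J_k=a_{k+1}-a_k$ for $0\le k\le n$, so $V=\|J\|_1$. The ODE is always integrated exactly.

### 2.3 Divergences

Let $\mathcal P_\rho$ be the class of regular pairs, in any dimension, whose Rényi divergences satisfy

$$
D_\alpha(p\|q)\le\alpha\rho,\qquad D_\alpha(q\|p)\le\alpha\rho\qquad(\alpha>1).
$$

This condition comes from concentrated differential privacy [4]. It holds for $\mathcal N(0,I)$ and $\mathcal N(m,I)$ with $\rho=|m|^2/2$. It also holds with $\rho=M^2/2$ when $|\log(dp/dq)|\le M$ [4], as in the toy model of [1]. Data processing, together with Jensen's inequality for $-1\le\lambda\le0$, gives

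$$
\log\mathbb E_{p_t}e^{\lambda L_t}\le\rho\max\{\lambda(\lambda+1),0\}\qquad(\lambda\in\mathbb R,\ t>0).\tag{3}
$$

Both KL and the total variation distance TV decrease under measurable maps and are jointly lower semicontinuous under weak convergence. For a fixed regular pair, bounded almost-everywhere convergence of schedules implies weak convergence of outputs, by Grönwall's inequality.

Finally, the relative de Bruijn identity [5] states that

$$
\mathrm{KL}(p_s\|q_s)-\mathrm{KL}(p_t\|q_t)=\tfrac12\int_s^t\mathbb E_{p_u}|\nabla L_u|^2du.\tag{4}
$$

## 3 Related Work

### 3.1 The Distribution and Scheduling of CFG

Bradley and Nakkiran [6] and Chidambaram et al. [7] showed that CFG need not sample the tilted distribution. Recent work quantifies its distortion for Gaussian mixtures [8, 9]. Closest to [1], Chen, Xu and Bu [10] derived a trajectory identity for a KL divergence of the deterministic output and used it to optimize stepwise weights. C$^2$FG [11] designs a schedule from bounds on the score discrepancy. Metzer et al. [12] computed the Girsanov cost of stochastic CFG and noted that their estimator does not cover deterministic samplers. We know of no earlier matching worst-case bounds in terms of the schedule.

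### 3.2 Sources of the Techniques

Li et al. [13] showed that small $L^2$ score errors do not control the ODE in TV. Our perturbation is much more constrained, since it is a scalar multiple of the difference of two exact scores.

Our construction uses three known ideas. Gaussian transport along non-commuting covariances can rotate space [14, 15]. Many small projections turn a vector with little loss of length, which is the Zeno argument [16]. Local asymptotic normality [17] converts small product perturbations into Gaussian observations. The grid upper bound uses the integrated Bochner identity [18].

## 4 Worst-Case Distribution of Classifier-Free Guidance

We first let the noise schedule vary, as the theorems of [1] do, and then fix the noise levels.

### 4.1 Problem Formulation

A *placement* of $\omega$ is a schedule $\omega\circ\varphi$, where $\varphi$ is an increasing diffeomorphism of $[t_0,T]$. It amounts to keeping the guidance schedule and changing the noise schedule. All placements have the same variation.

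The mean of the interaction potential of [1], accumulated over time, is

$$
\mathcal E=\tfrac12\int_{t_0}^T\omega(\omega-1)\,\mathbb E_{p_t}|\nabla L_t|^2dt .
$$

For the guided SDE started from $p_T$, Girsanov's theorem and (4) give

$$
\mathrm{KL}(p_{t_0}\|\hat r^{\rm SDE}_{t_0})\le\tfrac12\int_{t_0}^T a^2\,\mathbb E_{p_t}|\nabla L_t|^2dt\le\min\{\mathcal E,\ \rho\|a\|_\infty^2\}.\tag{5}
$$

We seek the corresponding bound for the ODE.

### 4.2 Sharp Bounds on the Correction

**Theorem 4.1 (Worst-case correction).** *For every $\rho>0$ and every schedule $\omega$ with variation $V$,*

$$
\boxed{\ \rho V^2\ \le\ \sup_{\text{placements of }\omega}\ \ \sup_{(p,q)\in\mathcal P_\rho}\mathrm{KL}(\hat r_{t_0}\|p_{t_0})\ \le\ \rho V(V+1).\ }
$$

*For every $\eta>0$, the lower bound remains valid under the constraint $\mathcal E\le\eta$.*

*Proof.* See Appendix A.3. ∎

A single-peaked schedule has $V=2(\sup\omega-1)$, so it has a dimension-free guarantee determined by its peak. In the worst case, neither the integral of $\omega-1$ nor a small value of $\mathcal E$ improves the leading term. An oscillating schedule can have large variation and small amplitude, and then the output can be nearly singular.

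**Theorem 4.2 (Arbitrarily weak guidance).** *For every $\varepsilon\in(0,1/2)$, there are a regular pair with $e^{-\varepsilon}\le dp/dq\le e^{\varepsilon}$ and a smooth schedule with $1\le\omega\le1+\varepsilon$ such that*

$$
\mathrm{TV}(\hat r_{t_0},p_{t_0})\ge1-\varepsilon .
$$

*Proof.* See Appendix A.4. ∎

Here $p$ is a class-conditional law of $q$, with classifier $\frac12\,dp/dq$ and class prior $\frac12$. On the same example, (5) and Pinsker's inequality put the SDE output within TV distance $\varepsilon^2/2$ of the target.

### 4.3 Prescribed Noise Levels

For a grid, let $\Gamma$ be the largest number of the intervals $(s_{k-1},2s_k-s_{k-1})$ that share a point. Call the grid *convex* if its step lengths are nondecreasing, in which case $\Gamma\le2$. Uniform steps in log-SNR are convex. So are uniform steps of a variance-preserving process with nondecreasing noise rate.

**Theorem 4.3 (Prescribed grid).** *Every step schedule satisfies*

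$$
\sup_{\mathcal P_\rho}\mathrm{KL}(\hat r_{t_0}\|p_{t_0})\ge\rho\|J\|_2^2,\qquad
\sup_{\mathcal P_\rho}\mathrm{TV}(\hat r_{t_0},p_{t_0})\ge\operatorname{erf}\big(\tfrac12\sqrt\rho\,\|J\|_2\big).
$$

*Conversely, there is an absolute constant $C$ such that, for $\rho\le1$ and $(p,q)\in\mathcal P_\rho$,*

$$
\mathrm{TV}(\hat r_{t_0},p_{t_0})\le C\Big(\Gamma\rho\sum_ka_k^2\Big)^{1/2}.
$$

*Proof.* See Appendix A.5. ∎

The alternating schedule $a=(\varepsilon,0,\varepsilon,0,\dots)$ has $\|J\|_2\ge\varepsilon\sqrt n$ and $\|J\|_1\ge\varepsilon n$. Combining Theorem 4.3 with $\Gamma\le n$, (5), and the TV bound in Step 2 of Appendix A.3 gives the following rates. They are worst cases over $\mathcal P_\rho$, with $\rho\le1$, and over $n$-step schedules with values in $[1,1+\varepsilon]$.

| Sampler and grid | Worst-case TV distance from the target |
|---|---|
| SDE, any grid | $O(\varepsilon\sqrt\rho)$ |
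| ODE, any fixed convex grid | $\Theta(\min\{1,\varepsilon\sqrt{n\rho}\})$ |
| ODE, worst grid | $\Theta(\min\{1,\varepsilon n\sqrt\rho\})$ |

## 5 Our Construction

### 5.1 Motivation: Why the ODE Can Resonate

The SDE draws fresh noise at every level, so small perturbations add in squares. The ODE reuses one noise vector throughout, so perturbations at different levels can push it in the same direction. We build data for which the direction separating $p$ from $q$ turns in step with the schedule.

### 5.2 The Resonant Model

**Step 1: Anisotropic noise.** Given positive integers $\kappa_1,\dots,\kappa_N$, put $\tau_t=\operatorname{diag}((1+t)^{\kappa_j})$. For laws $P,Q$ of a latent vector $\theta\in\mathbb R^N$, let $P_t=P*\mathcal N(0,\tau_t)$ and $Q_t=Q*\mathcal N(0,\tau_t)$. The latent guided ODE is

$$
\dot Y=-\tfrac12\dot\tau_t\big(\omega\nabla\log P_t+(1-\omega)\nabla\log Q_t\big)(Y),\qquad Y_T\sim P_T.\tag{6}
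$$

A *design* in a Euclidean space $\mathcal H$ is a finite list of vectors $w_j\in\mathcal H$ with degrees $\kappa_j$. For $t\ge-1$, define

$$
B_t=\sum_j(1+t)^{\kappa_j}w_jw_j^\top,\qquad
\dot\Phi_t=-\tfrac12\Phi_t\dot B_t(I+B_t)^{-1},\qquad \Phi_{-1}=I.\tag{7}
$$

Differentiation gives $\Phi_t(I+B_t)\Phi_t^\top=I$, so $\Phi_t^\top\Phi_t=(I+B_t)^{-1}$. For a nonzero $m\in\mathcal H$, put $m_t=\Phi_tm$. Its norm is nonincreasing. If all $w_j$ lie in a subspace $S$, then $\Phi_t$ maps $S$ onto itself and fixes $S^\perp$ pointwise.

Suppose first that $W=[w_1\cdots w_N]$ is invertible. Let $W\theta\sim\mathcal N(0,I)$ under $P$, and let $dQ/dP=F(\langle m,W\theta\rangle)$. Then $z=\Phi_tWY$ is standard Gaussian under $P_t$. Given the noisy observation $Y$, the variable $\langle m,W\theta\rangle$ is Gaussian under $P$, with mean $\langle m_t,z\rangle$ and variance $|m|^2-|m_t|^2$. Therefore

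$$
\log\frac{P_t}{Q_t}=\ell_t(\langle m_t,z\rangle),\qquad
\ell_t(x)=-\log\mathbb EF\big(x+\sqrt{|m|^2-|m_t|^2}\,G\big),
$$

where $G$ denotes a standard Gaussian. In these terms, (6) reads $W\dot Y=\frac12\dot B_t(I+B_t)^{-1}(WY-a\ell_t'm)$. By (7), it becomes

$$
\dot z=a(t)\,\ell_t'(\langle m_t,z\rangle)\,\dot m_t.\tag{8}
$$

In the *Gaussian case*, $|m|^2=2\rho$ and $F(x)=e^{-x-\rho}$. Then both Rényi divergences equal $\alpha\rho$, $\mathrm{KL}(P_t\|Q_t)=|m_t|^2/2$, and $\ell_t'=1$. For a step schedule, summation by parts gives

$$
z_{t_0}=z_T+\delta,\qquad\delta=\sum_{k=0}^nJ_k\,m_{s_k}.\tag{9}
$$

The latent output thus has KL divergence $|\delta|^2/2$ and TV distance $\operatorname{erf}(|\delta|/2\sqrt2)$ from $P_{t_0}$.

For a general design, append zero vectors until $N\ge\dim\mathcal H$, embed $\mathcal H$ in $\mathbb R^N$, and replace $W$ by $W+\eta I$. This matrix is invertible for small $\eta>0$, and the solutions of (7) and (8) are continuous at $\eta=0$. We may therefore derive lower bounds from (8) and (9) for any design.

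**Step 2: Steering the signal.** Vectors of very high degree act only just before a chosen time, and can turn $m_t$ there.

**Lemma 5.1 (Steering).** *Let a subspace $S$ with $\dim S\ge2$ contain all vectors of a design. Fix $s>0$ and write $m_s=x+x^\perp$, with $x\in S$ and $x^\perp\in S^\perp$. Let $x'\in S$ satisfy $|x'|\le|x|$. For every $\eta>0$, vectors of $S$ can be added to the design so that:*

1. *the new $m_s$ is within $\eta$ of $x'+x^\perp$;*
2. *$m_t$ changes by at most $\eta$ for $t\le s-\eta$;*
3. *the length of the path $(m_t)_{-1\le t\le s}$ increases by at most $5|m|$.*

*Proof.* See Appendix A.1. ∎

**Step 3: Returning to isotropic noise.** Noise damps a Hermite polynomial of degree $\kappa$ by the factor $(1+t)^{-\kappa/2}$. Encoding $\theta_j$ in such a polynomial therefore realizes (6) inside an ordinary diffusion model.

**Lemma 5.2 (Embedding).** *Suppose $\log P_t$ and $\log Q_t$ have bounded Hessians on $[t_0,T]\times\mathbb R^N$. Fix a schedule and a finite set of times in $[t_0,T]$. There are Markov kernels $K_\nu$ and maps $Y_t^\nu$ into $\mathbb R^N$ such that:*

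1. *each pair $(p^\nu,q^\nu)=(PK_\nu,QK_\nu)$ is regular;*
2. *at the chosen times, the images of $p_t^\nu$ and $q_t^\nu$ under $Y_t^\nu$ converge weakly to $P_t$ and $Q_t$;*
3. *the image of $\hat r_{t_0}^\nu$ under $Y_{t_0}^\nu$ converges weakly to the output of (6).*

*Proof.* See Appendix A.2. ∎

Markov kernels preserve upper bounds on Rényi divergences and two-sided bounds on density ratios. By lower semicontinuity, latent lower bounds on KL and TV pass to ordinary CFG with arbitrarily small loss.

## 6 Conclusion

Across data and noise schedules, the path-integral correction of deterministic CFG is governed by the variation of the guidance schedule. Convex grids reduce the worst-case effect of $n$ steps to a factor $\sqrt n$, and no choice of grid removes that factor.

**Limitations and Future Work.** The examples have very high dimension and time scales far below a practical solver step. They limit general theorems about (1) and do not contradict the experiments of [1]. The upper bounds require two-sided Rényi control, which excludes disjoint classes. We do not close the lower-order gap $\rho V$ in Theorem 4.1, or determine the worst case for a fixed smooth schedule under a fixed noise schedule.

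## A Proofs of Main Results

We prove the two lemmas first, since all three lower bounds use them.

### A.1 Proof of Lemma 5.1 (Steering)

**Step 1: One added vector.** Fix a unit vector $u\in S$ and $c\ge0$, and put $v=c\,\Phi_s^{-1}u\in S$. Add the vector $(1+s)^{-\kappa/2}v$ with degree $\kappa$. Then $B_t$ becomes

$$
B_t+\xi(t)vv^\top,\qquad\xi(t)=\Big(\frac{1+t}{1+s}\Big)^{\kappa}.
$$

Let $\kappa\to\infty$. The coefficient of the linear equation (7) stays bounded in $L^1[-1,s]$.

On $[-1,s-\kappa^{-1/2}]$, both $\xi$ and $\int\dot\xi$ tend to zero. The coefficient therefore differs from the old one by $o(1)$ in $L^1$.

On $[s-\kappa^{-1/2},s]$, we have $\int\|\dot B_t\|\,dt\to0$. The coefficient therefore differs by $o(1)$ in $L^1$ from

$$
-\tfrac12\dot\xi\,vv^\top(I+B_s+\xi vv^\top)^{-1}.
$$

Since $I+B_s+\xi vv^\top=\Phi_s^{-1}(I+\xi c^2uu^\top)\Phi_s^{-\top}$, the equation with this last coefficient is solved by $(I+\xi c^2uu^\top)^{-1/2}\Phi_s$.

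By Grönwall's inequality, the new solution differs from these two comparison solutions by $o(1)$ uniformly, and its derivative differs by $o(1)$ in $L^1$. In the limit, the old path is followed by a straight segment from $m_s$ to

$$
(I-\sigma uu^\top)m_s,\qquad \sigma=1-(1+c^2)^{-1/2}.
$$

Here $\sigma$ can be any number in $[0,1)$. Repeating the operation approximates any finite product of such maps, including those with $\sigma=1$.

**Step 2: Rotation.** All these maps fix $x^\perp$. If $x'=0$, one projection suffices. Otherwise, take a plane in $S$ containing $x$ and $x'$, and let $\phi\le\pi$ be the angle between them. Project successively onto $M$ lines in this plane, advancing by the angle $\phi/M$ each time.

The result points along $x'$ and has norm $|x|\cos^M(\phi/M)\to|x|$. The polygon traversed has length at most $\pi|x|$. If needed, one more map with $u$ parallel to $x'$ reduces the norm to $|x'|$, adding length at most $|x|$. Since $\pi+1<5$, all three claims follow. ∎

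### A.2 Proof of Lemma 5.2 (Embedding)

Assume first that $P$ and $Q$ have bounded support. Asymptotics refer to a block size $d\to\infty$ with everything else fixed, and $\tilde O$ hides powers of $\log d$.

**Step 1: The kernel.** Let $\gamma$ be the standard Gaussian density. Let $H_j$ be the Hermite polynomial of degree $\kappa_j$, normalized so that $\mathbb EH_j(G)^2=1$. Then $\mathbb EH_j'(G)^2=\kappa_j$. Given $\theta$, draw independent coordinates $x_{ji}$, for $j\le N$ and $i\le d$, with density $f_j\gamma$, where

$$
f_j=\frac{\big(1+\theta_jH_j/(2\sqrt d)\big)^2}{1+\theta_j^2/(4d)}.
$$

At time $t$, use the coordinates $y=x/\sqrt{1+t}$, and write $\tau_j=(1+t)^{\kappa_j}$. Given $\theta$, the coordinate $y_{ji}$ has density $(U_tf_j)\gamma$, where $U_tf(y)=\mathbb Ef\big((y+\sqrt tG)/\sqrt{1+t}\big)$. Since $U_tH_j=\tau_j^{-1/2}H_j$,

$$
U_tf_j=\frac{1+\theta_jH_j/\sqrt{\tau_jd}+\theta_j^2\,U_t(H_j^2)/(4d)}{1+\theta_j^2/(4d)}.\tag{10}
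$$

The first two derivatives of $U_tf_j$ are obtained by inserting $G/\sqrt t$ and $(G^2-1)/t$ into its defining expectation. The integrand of that expectation is the square of a polynomial in $G$ of degree at most $\kappa_j$. Equivalence of norms on these polynomials gives

$$
|(U_tf_j)'|+|(U_tf_j)''|\le C\,U_tf_j\qquad(t\ge t_0),
$$

with $C$ independent of $\theta$. Such bounds pass to products and mixtures, so the resulting pair is regular.

**Step 2: The statistic.** Define

$$
Y_j=\sqrt{\tau_j/d}\,\sum_iH_j(y_{ji}).
$$

For $b=1,2$, let $\mathcal T_b$ be the set on which

$$
\max_{j,i}|y_{ji}|\le b\log d,\qquad
\Big|\frac1d\sum_iy_{ji}^l-\mathbb EG^l\Big|\le b\,d^{-1/4}\quad(j\le N,\ l\le2\kappa_j).
$$

By (10), conditionally on $\theta$, each moment of $y_{ji}$ is within $O(d^{-1/2})$ of the Gaussian moment, and $\mathbb EY_j=\theta_j+O(d^{-1/2})$. Chebyshev's inequality and Gaussian tail bounds show that $\mathcal T_1$ has probability tending to one. Lyapunov's central limit theorem gives $Y\Rightarrow\mathcal N(\theta,\tau_t)$. Averaging over $\theta$ proves claim 2.

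**Step 3: The scores.** Uniformly on $\mathcal T_2$, in $t$ and in $\theta$, Taylor expansion of (10) gives

$$
\sum_{j,i}\log U_tf_j(y_{ji})=\sum_j\frac{\theta_jY_j-\theta_j^2/2}{\tau_j}+o(1),\qquad
(\log U_tf_j)'(y_{ji})=\frac{\theta_jH_j'(y_{ji})}{\sqrt{\tau_jd}}+\tilde O(d^{-1}).
$$

In the first expansion, the empirical means of $H_j^2$ and $U_t(H_j^2)$ tend to $1$. The former produces $-\theta_j^2/(2\tau_j)$, and the latter cancels the denominator of (10).

The posterior of $\theta$ given $y$ thus agrees, within a factor $1+o(1)$, with the posterior given $Y$ in the latent model. Put $\bar\theta=\omega\,\mathbb E_P[\theta\mid Y]+(1-\omega)\,\mathbb E_Q[\theta\mid Y]$, computed in that model. The score of a mixture is the posterior mean of its component scores, and the Gaussian part of the score cancels the rescaling by $\sqrt{1+t}$. The guided ODE is therefore

$$
\dot y_{ji}=-\frac{(\bar\theta_j+o(1))\,H_j'(y_{ji})}{2(1+t)\sqrt{\tau_jd}}+\tilde O(d^{-1}).
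$$

**Step 4: The flow.** On $\mathcal T_2$, every coordinate and every listed empirical moment moves at speed $\tilde O(d^{-1/2})$. For large $d$, a trajectory started in $\mathcal T_1$ therefore stays in $\mathcal T_2$. The empirical mean of $H_j'^2$ tends to $\kappa_j$, so uniformly along such trajectories,

$$
\dot Y_j=\frac{\kappa_j}{2(1+t)}(Y_j-\bar\theta_j)+o(1).
$$

By Tweedie's formula, this is (6) up to $o(1)$. The drift of (6) is Lipschitz because $\theta$ is bounded. Grönwall's inequality and Step 2 at time $T$ prove claim 3.

**Step 5: Unbounded support.** Clip each coordinate of $\theta$ to $[-M,M]$ before applying the kernel. As $M\to\infty$, the clipped laws converge in TV, so their noised scores converge locally uniformly. The limiting drift is Lipschitz by hypothesis. Hence the flows of (6) converge locally uniformly, and their outputs converge weakly. A diagonal sequence in $(M,d)$ completes the proof. ∎

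### A.3 Proof of Theorem 4.1 (Worst-Case Correction)

**Step 1: Upper bound.** Consider a step schedule, and define

$$
\Psi_t(\lambda)=\mathbb E\big[R_t-\lambda L_t(X_t)\big]+\rho(\lambda+\tfrac12)^2 .
$$

The variable $L_t(X_t)$ is integrable because the flow is Lipschitz and $L_t$ grows at most quadratically. Starting from $R_{s_n}=0$, (2) then shows that $\mathbb ER_t=\mathrm{KL}(\hat r_t\|p_t)$ is finite.

The Gibbs variational inequality and (3) give $\Psi_t(\lambda)\ge0$ for every real $\lambda$. Thus $\Psi_t$ is a nonnegative quadratic with leading coefficient $\rho$, and $\sqrt{\Psi_t}$ is $\sqrt\rho$-Lipschitz. By (2), $\Psi_{s_{k-1}}(a_k)\le\Psi_{s_k}(a_k)$. Alternating these two facts along the grid gives

$$
\sqrt{\Psi_{s_0}(0)}\le\sqrt{\Psi_{s_n}(0)}+\sqrt\rho\,\|J\|_1=\sqrt\rho\,(V+\tfrac12).
$$

Since $\Psi_{s_0}(0)=\mathrm{KL}(\hat r_{t_0}\|p_{t_0})+\rho/4$, this is the claimed bound. A general schedule is an almost-everywhere limit of step schedules with no larger variation, so lower semicontinuity extends the bound.

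**Step 2: Lower bound for given step values.** Fix $a_1,\dots,a_n$, and choose signs $\sigma_k\in\{\pm1\}$ with $\sigma_kJ_k=|J_k|$. Start from the empty design in $\mathcal H=\mathbb R^2$ and any $s_0\in(t_0,T)$.

At stage $k$, use Lemma 5.1 to turn $m_{s_k}$ toward $\sigma_km$, with arbitrarily small loss of norm and arbitrarily small change at earlier grid points. Then choose $s_{k+1}\in(s_k,T)$ so close to $s_k$ that the path between them is arbitrarily short. For every $\eta>0$, this yields a grid and a design with

$$
|m_{s_k}-\sigma_km|\le\eta\quad(0\le k\le n),\qquad\int_{-1}^{s_n}|\dot m_t|\,dt\le6(n+1)|m|.\tag{11}
$$

In the Gaussian case, (9) gives $\delta\to\|J\|_1m$ as $\eta\to0$. Lemma 5.2 therefore provides pairs in $\mathcal P_\rho$ with

$$
\mathrm{KL}(\hat r_{t_0}\|p_{t_0})\ge\rho\|J\|_1^2-o(1),\qquad
\mathrm{TV}(\hat r_{t_0},p_{t_0})\ge\operatorname{erf}\big(\tfrac12\sqrt\rho\,\|J\|_1\big)-o(1).
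$$

The same pairs satisfy $\mathrm{KL}(p_{s_0}\|q_{s_0})\le\rho$ and $\mathrm{KL}(p_{s_n}\|q_{s_n})\ge|m_{s_n}|^2/2-o(1)=\rho-o(1)$. By (4), $\mathcal E\to0$.

**Step 3: General schedules.** Choose points $t_0<\xi_1<\dots<\xi_n<T$ so that the values $a_k=a(\xi_k)$ have $\|J\|_1$ arbitrarily close to $V$. Fix a grid and a pair from Step 2. Choose increasing diffeomorphisms $\varphi_\nu$ that tend to $\xi_k$ from the right on $(s_{k-1},s_k)$, to $t_0$ below $s_0$, and to $T$ above $s_n$.

Then $\omega\circ\varphi_\nu$ converges boundedly almost everywhere to the step schedule. The KL lower bound passes to these placements by lower semicontinuity, and $\mathcal E$ converges by dominated convergence. ∎

### A.4 Proof of Theorem 4.2 (Arbitrarily Weak Guidance)

**Step 1: Parameters.** Choose $K$ such that a standard Gaussian vector in $\mathbb R^2$ has norm above $K$ with probability $\varepsilon/3$. Take $n$ even and $a=(\varepsilon,0,\dots,\varepsilon,0)$, so that $V=n\varepsilon$. Let $|m|=3K/V$, with $n$ so large that $4K|m|\le\varepsilon/8$.

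Let $\chi$ be smooth with bounded derivatives, with $|\chi|\le\varepsilon/2$ and $\chi(x)=x$ for $|x|\le\varepsilon/4$. Take $F\propto e^{-\chi}$, normalized so that $Q$ is a probability law. Then $e^{-\varepsilon}\le F\le e^\varepsilon$. Use the designs in (11), and let $\eta\to0$.

**Step 2: Comparison with the linear flow.** Suppose $|z_T|\le K$, and put $\bar z_t=z_T-\int_t^Ta\,\dot m_s\,ds$. Summation by parts gives $|\bar z_t|\le K+V|m|=4K$, so $|\langle m_t,\bar z_t\rangle|\le\varepsilon/8$.

For $t\le s_n$, we have $|m_t|\ge|m|-\eta$. Hence $\ell_t'\to1$ uniformly on $[-\varepsilon/4,\varepsilon/4]$. While $\langle m_t,z_t\rangle$ stays in this interval, (8) and the length bound in (11) give $|z_t-\bar z_t|=o(1)$. It therefore never leaves the interval when $\eta$ is small, and

$$
z_{t_0}=z_T+Vm+o(1),\qquad|z_{t_0}|\ge2K-o(1).
$$

The event $\{|z|>K\}$ has probability at least $1-\varepsilon/3$ under the output and $\varepsilon/3$ under the target. The latent TV distance is thus at least $1-2\varepsilon/3$. Make $W$ invertible, apply Lemma 5.2, and then mollify the schedule. Each operation loses arbitrarily little TV distance. ∎

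### A.5 Proof of Theorem 4.3 (Prescribed Grid)

**Step 1: Lower bound.** Assume $J\ne0$. Let $\mathcal H$ have orthonormal basis $e_*,e_0,\dots,e_n$, and put

$$
S_k=\operatorname{span}(e_*,e_0,\dots,e_k),\qquad b_k=\frac{\sqrt{2\rho}\,J_k}{\|J\|_2},\qquad m=\sum_kb_ke_k.
$$

Start from the empty design, and proceed through $k=0,\dots,n$. Before stage $k$, all design vectors lie in $S_{k-1}$, where $S_{-1}=\operatorname{span}(e_*)$. Hence $\langle m_{s_k},e_k\rangle=b_k$, and the $S_k$-component of $m_{s_k}$ has norm at least $|b_k|$.

Lemma 5.1 moves this component arbitrarily close to $b_ke_*$, with arbitrarily small change at earlier grid points. By (9), $\langle\delta,e_*\rangle$ is then arbitrarily close to $\sum_kJ_kb_k=\sqrt{2\rho}\,\|J\|_2$. Lemma 5.2 gives both lower bounds.

**Step 2: Increments under forward noising.** For the upper bound, we may assume $\rho\sum_ka_k^2\le1$. Norms of functions at time $t$ are taken under $p_t$, and $C$ denotes absolute constants. Put $c(t)=\mathbb E_{p_t}\cosh(2L_t)$. Applying (3) with $\lambda=\pm2$, $\pm\rho^{-1/2}$ and $2a_k$ gives

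$$
1\le c(t)\le1+C\rho,\qquad\|L_t\|_4\le C\sqrt\rho,\qquad\|e^{a_kL_t}\|_2\le C.\tag{12}
$$

Let $\tilde X_t$ be Brownian motion started from $p$, and let $\Lambda_t=L_t(\tilde X_t)$. For $s<t$, we have $\mathbb E[e^{-\Lambda_s}\mid\tilde X_t]=e^{-\Lambda_t}$. Jensen's inequality then gives $\mathbb E[e^{\Lambda_s}\mid\tilde X_t]\ge e^{\Lambda_t}$. Expanding the square for either sign,

$$
\mathbb E(e^{\pm\Lambda_s}-e^{\pm\Lambda_t})^2\le\mathbb Ee^{\pm2\Lambda_s}-\mathbb Ee^{\pm2\Lambda_t}.
$$

Since $|x-y|\le|\sinh x-\sinh y|$, it follows that

$$
\mathbb E(\Lambda_s-\Lambda_t)^2\le c(s)-c(t).\tag{13}
$$

In particular, $c$ is nonincreasing. Put $\zeta_k=\big(c(s_{k-1})-c(2s_k-s_{k-1})\big)^{1/2}$. By (12) and the definition of $\Gamma$, we have $\sum_k\zeta_k^2\le C\Gamma\rho$.

**Step 3: A smoothed log-ratio.** Fix $k$, and let $h=s_k-s_{k-1}$ and $s^+=s_k+h$. For $t\in[s_{k-1},s_k]$, define

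$$
u_t(x)=\mathbb EL_{s^+}\big(x+\sqrt{s^+-t}\,G\big).
$$

Then $\partial_tu_t=-\frac12\Delta u_t$, and (13) gives $\|u_t-L_t\|_2\le\zeta_k$. Since $s^+-t\ge h$, Bessel's inequality for Hermite polynomials of degrees one and two gives

$$
h|\nabla u_t(x)|^2+\tfrac12h^2\|\nabla^2u_t(x)\|_F^2\le\operatorname{Var}(\Lambda_{s^+}\mid\tilde X_t=x).
$$

The right side has mean at most $\zeta_k^2$ by (13), and $L^2$ norm at most $C\rho$ by (12).

For a smooth compactly supported vector field $v$, two integrations by parts give

$$
\mathbb E_{p_t}(\nabla\cdot v+v\cdot\nabla\log p_t)^2
=\mathbb E_{p_t}\big[\operatorname{tr}\big((\nabla v)^2\big)-v^\top(\nabla^2\log p_t)\,v\big]
\le\mathbb E_{p_t}\big[\|\nabla v\|_F^2+|v|^2/t\big].
$$

Cutoffs and Fatou's lemma extend the inequality to $v=\nabla u_t$. Thus $\|\mathcal L_tu_t\|_2^2\le\zeta_k^2\,(2/h^2+1/(ht))$. Using $\int_{s_{k-1}}^{s_k}t^{-1/2}dt\le2\sqrt h$, we obtain

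$$
\int_{s_{k-1}}^{s_k}\|\mathcal L_tu_t\|_2\,dt\le4\zeta_k,\qquad
\int_{s_{k-1}}^{s_k}\big\||\nabla u_t|^2\big\|_2\,dt\le C\rho.\tag{14}
$$

**Step 4: One guided step.** Along the guided flow,

$$
\tfrac d{dt}u_t(X_t)=-\tfrac12\mathcal L_tu_t-\tfrac{a_k}2\nabla L_t\cdot\nabla u_t.
$$

Integrate (2) over the step, and write $L=u+(L-u)$ at both endpoints. The inequality $\nabla L\cdot\nabla u-|\nabla L|^2\le|\nabla u|^2/4$ gives $R_{s_{k-1}}-R_{s_k}\le I_k$, where

$$
I_k=a_k\sum_{t\in\{s_{k-1},s_k\}}|L_t-u_t|(X_t)+\int_{s_{k-1}}^{s_k}\Big(\frac{a_k}2|\mathcal L_tu_t|+\frac{a_k^2}8|\nabla u_t|^2\Big)(X_t)\,dt .
$$

Split the event $\{R_{s_k}\le1\}$ into the part $A_k$ where $a_kL_{s_k}(X_{s_k})\ge-1$ and the remainder $A_k'$. On $A_k$, (2) gives $R_t\le2+a_kL_t(X_t)$ throughout the step. For every function $\psi\ge0$, Cauchy–Schwarz and (12) then give

$$
\mathbb E[\mathbf 1_{A_k}\psi(X_t)]\le e^2\,\mathbb E_{p_t}[\psi\,e^{a_kL_t}]\le C\|\psi\|_2 .
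$$

Together with (14), this yields $\mathbb E[\mathbf 1_{A_k}I_k]\le C(a_k\zeta_k+a_k^2\rho)$. By Chebyshev's inequality,

$$
\mathbb P(A_k')\le e\;p_{s_k}\{a_kL_{s_k}<-1\}\le Ca_k^2\rho .
$$

**Step 5: Summation.** Let $Z=\sum_k(\mathbf 1_{A_k}I_k+\mathbf 1_{A_k'})$. If $Z<1$, downward induction from $R_{s_n}=0$ shows that every $A_k$ occurs and that $R_{s_0}\le Z$. Hence $(1-e^{-R_{s_0}})_+\le Z$ in all cases, and

$$
\mathrm{TV}(\hat r_{t_0},p_{t_0})=\mathbb E(1-e^{-R_{s_0}})_+\le C\sum_k(a_k\zeta_k+a_k^2\rho)\le C\Big(\Gamma\rho\sum_ka_k^2\Big)^{1/2}.
$$

The last inequality uses Cauchy–Schwarz and $\rho\sum_ka_k^2\le1$. ∎
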